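# Depth-based network classification: a short consistency proof for separated classes and regular designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The depth-based network classification (DNC) rule of Zhang, Tian, Guan and Gel predicts the label of a new node from its attributes and links. For bounded attributes and link probabilities of order $n^{-\gamma}$, $0<\gamma<1/3$, their main theorem states that the prediction accuracy tends to one. We give a short, self-contained proof that covers all $0<\gamma<1$. It consists of a concavity bound for the estimator and a Bhattacharyya bound for the classifier. We make explicit two conditions on which the original argument relies tacitly: the block intercepts are not all equal, and the design is regular, meaning that the fitted log odds have vanishing asymptotic variance. Counterexamples show that the theorem is false if either condition is deleted.

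*AMS 2010 subject classifications:* 62H30, 62G99, 62J12

*Keywords:* Bhattacharyya bound, Classification, Complex network, Data depth, Relational data

## 1. Introduction

When the subjects of a study are joined in a network, their links can reveal as much about their class labels as their attributes do. Methods that use both sources include network-penalized regression [10] and network-based logistic regression [12]. The DNC model of Zhang, Tian, Guan and Gel [13] adds geometric information, by letting the probability of a link depend on the data depths [14] of its endpoints. Theorem 1 of [13] states that the resulting classifier is consistent when link probabilities are of order $n^{-\gamma}$ with $0<\gamma<1/3$.

The proof in [13], the only one known to us, splits the estimated log posterior odds into four network sums and compares each with a deterministic centering. It bounds the centering by a lemma from [7]. It bounds the remainders using asymptotic normality of the maximum likelihood estimator (MLE), the delta method, a series expansion and variance calculations. The restriction on $\gamma$ comes from comparing a signal bound $n^{1-2\gamma}$ with a noise bound $n^{(1-\gamma)/2}$.

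Our goal is to replace this argument with a direct one. We apply Markov's inequality to the inverse square root of the estimated posterior odds. The expectation factorizes over the links, so no centering or decomposition is needed. The fitted link probabilities only have to be consistent in ratio, at no particular rate, and we prove this from concavity in a few lines. The argument works for all $0<\gamma<1$.

The statement itself needs a correction. As printed in [13], it assumes only boundedness and sparsity, and in that form it is false (Section 3.2). Its proof also uses that the labels affect the link probabilities and that the logistic fits are regular. We state these requirements as Assumptions C3 and C4 and prove the theorem under them.

Both of our tools are classical. The testing bound goes back to Bhattacharyya [2] and Chernoff [3]; see also [9]. It is standard for block models [4,11], and its closest use to ours is the nodewise refinement with estimated parameters of Gao, Ma, Zhang and Zhou [6]. The concavity argument follows Fahrmeir and Kaufmann [5] and Hjort and Pollard [8], with the control of logistic curvature used by Bach [1]. Our contribution is to combine them for DNC. No result from these papers or from [13] is assumed.

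Section 2 describes the model and the rule and states the theorem. Section 3 gives a criterion for Assumption C4 and the counterexamples, and Section 4 contains a discussion. The proofs are in the Appendix.

## 2. Depth-based network classification

We recall the depths (Section 2.1), the model (Section 2.2) and the prediction rule (Section 2.3) of [13], and then state the result (Section 2.4).

### 2.1. Background on data depth

A depth function $D(x,F)$ measures how central a point $x$ is in a distribution $F$ [14]. For example, the Tukey depth is the infimum of $F(H)$ over closed half-spaces $H$ containing $x$. The only property of $D$ that our proof uses is boundedness, which is part of the definition. In particular, the Mahalanobis, projection and Tukey depths are all covered.

### 2.2. The model framework of DNC

Node $i$ has attributes $X_i\in\mathbb R^d$ and a label $Y_i\in\{0,1\}$, and $a_{ij}=1$ if node $i$ follows node $j$. The training data are $X=(X_1,\dots,X_n)^\top$, $Y=(Y_1,\dots,Y_n)^\top$ and $A_n=(a_{ij})_{i,j\le n}$. The new node has index $n+1$. All probabilities are conditional on $X$ and $X_{n+1}$.

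Let $n_1,n_0$ be the sizes of the training classes and $F_n,G_n$ the empirical distributions of their attributes. Depth with respect to an empty class is set to zero. Put

$$D_n^{ij}=\big(D(X_i,F_n),D(X_i,G_n),D(X_j,F_n),D(X_j,G_n)\big)^\top .$$

The labels are independent, with

$$\operatorname{logit}P(Y_i=1)=X_i^\top\beta. \tag{1}$$

Given the labels, the links $a_{ij}$, $i\ne j$, are independent, with

$$\operatorname{logit}P(a_{ij}=1\mid Y,Y_{n+1})=\omega_{Y_iY_j}+\phi^\top D_n^{ij}. \tag{2}$$

As in the proof in [13], model (2) also governs the links of the new node; Remark 1 treats depths recomputed from all $n+1$ nodes. The dimension $d$ and the vector $\phi$ are fixed. The MLE $(\hat\beta,\hat\omega,\hat\phi)$ is obtained by fitting the logistic regressions (1) and (2) separately to the training data.

### 2.3. Prediction rule of DNC

Let $\mathcal E$ consist of the $2n$ pairs $(i,n+1)$ and $(n+1,i)$, $i\le n$. For $e\in\mathcal E$, let $p_e$ and $q_e$ be the link probabilities given by (2) when $Y_{n+1}=1$ and $Y_{n+1}=0$, respectively. Let $\hat p_e$ and $\hat q_e$ be their values at the MLE. The DNC rule sets $\hat Y_{n+1}=1$ if

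$$\Lambda=\exp(X_{n+1}^\top\hat\beta)\prod_{e\in\mathcal E}\Big(\frac{\hat p_e}{\hat q_e}\Big)^{a_e}\Big(\frac{1-\hat p_e}{1-\hat q_e}\Big)^{1-a_e}>1, \tag{3}$$

and $\hat Y_{n+1}=0$ otherwise. Here $\ln\Lambda$ is the right-hand side of formula (3) of [13], evaluated at the MLE. If no MLE exists, the prediction is arbitrary. The first two assumptions are those of [13].

**Assumption C1** (*Parameter Boundedness*). There are constants $M_X,M_\beta$ such that $\|X_i\|_1\le M_X$ for all $i$ and $\|\beta\|_1\le M_\beta$.

**Assumption C2** (*Network Sparsity*). For $k,l\in\{0,1\}$, $\omega_{kl}=c_{kl}-\gamma\ln n$, where the $c_{kl}$ and $0<\gamma<1$ are constants.

**Assumption C3** (*Class Separation*). The four constants $c_{kl}$ are not all equal.

For a logistic regression with responses $b_e$ and regressors $z_e$, define

$$J=\sum_e\operatorname{Var}(b_e)\,z_ez_e^\top,\qquad V(z)=\sup\{(z^\top u)^2:u^\top Ju\le1\}.$$

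If the information matrix $J$ is invertible, then $V(z)=z^\top J^{-1}z$ is the usual asymptotic variance of the fitted log odds at $z$. The regressors of (1) are the $X_i$. Those of (2), which we consider conditionally on $Y$, are the vectors in $\mathbb R^8$ that consist of four indicators for the label pair followed by $D_n^{ij}$.

**Assumption C4** (*Design Regularity*). For each of (1) and (2), the maximum of $V(z)$ over the regressors that occur in the training likelihood or in (3) tends to zero in probability.

The proof in [13] needs C3, since without it the centering terms are zero. It uses design regularity when it invokes asymptotic normality, inverts the information matrix, and assigns the fitted link probabilities an error $O_p(n^{-(1+\gamma)/2})$. That rate corresponds to $V(z)=O(n^{\gamma-1})$, whereas C4 asks for no rate. Because the regressors are bounded, C4 holds whenever the two asymptotic covariance matrices $J^{-1}$ tend to zero.

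### 2.4. Theoretical properties

**Theorem 1.** *Under Assumptions C1–C4, for every $0<\gamma<1$ and $l\in\{0,1\}$,*

$$P(\hat Y_{n+1}=l\mid Y_{n+1}=l,X,X_{n+1})\to1\qquad\text{as }n\to\infty .$$

The case $l=1$, $\gamma<1/3$ is the conclusion of [13, Theorem 1]. Assumption C4 serves only to show that $X_{n+1}^\top\hat\beta$ is bounded and that the fitted link probabilities are consistent in ratio. These are facts that [13] takes from general likelihood theory, and any other regularity condition that yields them uniformly over $\mathcal E$ can replace C4.

**Remark 1.** Suppose instead that all links are generated by (2) with $D_{n+1}^{ij}$, while the fit and the rule still use $D_n^{ij}$. Assume that $\max_{i,j}\|D_{n+1}^{ij}-D_n^{ij}\|\le\delta_n\to0$ with probability tending to one. Then Theorem 1 remains true provided $\delta_n^2n^{2-\gamma}\max_zV(z)\to0$ in probability, the maximum being over the regressors of (2) named in C4. For the Tukey depth one can take $\delta_n=O(1/n)$, so no condition beyond C1–C4 is needed.

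## 3. Examples

This section concerns the assumptions and is not used in the proof of Theorem 1.

### 3.1. Regular designs

Let $U_i=(D(X_i,F_n),D(X_i,G_n))^\top$, and let $\bar U_k$ be the mean of the $U_i$ over training class $k$. The within-class scatter matrix of the depths is

$$W=\sum_{i\le n}(U_i-\bar U_{Y_i})(U_i-\bar U_{Y_i})^\top .$$

**Proposition 1.** *Under C1 and C2, Assumption C4 holds if $\lambda_{\min}(X^\top X)\to\infty$ and $n^{1-\gamma}\lambda_{\min}(W)\to\infty$ in probability.*

For instance, it is enough that the attributes and the within-class depths have sample covariance matrices bounded away from singularity. Both eigenvalues are then of order $n$, far more than is required.

### 3.2. Counterexamples

**Example 1** (*C3 cannot be deleted*). Let all $c_{kl}$ be equal. The law of the observed data then does not depend on $Y_{n+1}$. Hence, for any rule, the probabilities of correct prediction given $Y_{n+1}=1$ and given $Y_{n+1}=0$ sum to one. Exchanging the names of the classes gives another DNC model, preserves C1, C2 and C4, and turns $\Lambda$ into $1/\Lambda$. So the conclusion for $l=1$ fails in at least one of these two models.

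**Example 2** (*C4 cannot be deleted*). Let the $X_i$ be distinct points of the unit circle, use the Tukey depth, and let C2 and C3 hold. When both classes are nonempty, tangent half-planes show that $D(X_i,F_n)=Y_i/n_1$ for $i\le n$ and $D(X_{n+1},F_n)=0$. Therefore the substitution

$$(\hat\phi_1,\hat\omega_{11},\hat\omega_{10})\mapsto(\hat\phi_1-n_1t,\ \hat\omega_{11}+t,\ \hat\omega_{10}+t)$$

leaves the training likelihood unchanged. Its only effect on (3) is to add $t$ to $\operatorname{logit}\hat p_e$ for the outgoing links of the new node. With probability tending to one, at least one of these links is absent, and then $\Lambda\to0$ as $t\to\infty$. On that event, if an MLE exists, some MLE predicts class 0, whatever the true label.

## 4. Discussion

We have proved consistency of DNC for bounded attributes, separated classes and regular designs, throughout the range $0<\gamma<1$. The range is wider than in [13] because the argument finds a signal of order $n^{-\gamma}$ in each informative link, rather than $n^{-2\gamma}$.

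It cannot be widened further. For $\gamma\ge1$ the new node is isolated with probability bounded away from zero under either label, so no rule makes both error probabilities vanish. Natural questions that we do not address are a growing number of attributes and differences between the $c_{kl}$ that shrink with $n$.

## Appendix

**Lemma 1.** *Consider a logistic regression with independent responses $b_e$, fixed regressors $z_e\in\mathbb R^m$ and true coefficient $\alpha$. Let $h>0$ and $0<\varepsilon\le1$, and suppose that $V(z_e)\le h$ for all $e$. With probability at least $1-36mh/\varepsilon^2$, an MLE exists, and every MLE satisfies $|z^\top(\hat\alpha-\alpha)|\le\varepsilon$ for all $z$ with $V(z)\le h$.*

**Proof.** Every $z$ with $V(z)<\infty$ lies in the span of the $z_e$. We may therefore work in that span and choose coordinates in which $J=I$, so that $V(z)=\|z\|^2$. The log-likelihood

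$$\ell(\alpha')=\sum_e\{b_ez_e^\top\alpha'-\psi(z_e^\top\alpha')\},\qquad\psi(t)=\ln(1+\exp t),$$

is concave. The score $S=\nabla\ell(\alpha)$ has mean zero and covariance $J=I$, so $\mathrm E\|S\|^2\le m$.

Put $r=\varepsilon/\sqrt h$. If $\|u\|=r$, then $|z_e^\top u|\le1$ for all $e$. Since $|\psi'''|\le\psi''$, we have $\psi''(t+s)\ge\psi''(t)/3$ for $|s|\le1$. Taylor's formula thus gives

$$\ell(\alpha+u)-\ell(\alpha)\le S^\top u-\tfrac16u^\top Ju\le r(\|S\|-r/6).$$

By Markov's inequality, $\|S\|<r/6$ with probability at least $1-36m/r^2$. In that case $\ell<\ell(\alpha)$ on the sphere of radius $r$ about $\alpha$ and, by concavity, outside it. So a maximizer exists, all maximizers lie inside the sphere, and $|z^\top(\hat\alpha-\alpha)|\le\sqrt h\,r=\varepsilon$. ∎

**Proof of Theorem 1.** Take $l=1$, condition on $Y_{n+1}=1$, and write $\rho=n^{-\gamma}$. By C2 and boundedness of the depth, all $p_e$ and $q_e$ lie between two positive constant multiples of $\rho$. The $O$ and $o$ bounds below are nonrandom and uniform in $e$.

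*Step 1 (the training data).* By C4 there is a sequence $h_n\to0$ that bounds all the relevant $V(z)$ with probability tending to one. Apply Lemma 1 with $\varepsilon=h_n^{1/4}$ to (1) and, given $Y$, to (2). With probability tending to one, all fitted log odds in (3) are within $h_n^{1/4}$ of the true ones. The logarithm of a probability is a 1-Lipschitz function of its log odds, so this and C1 give

$$X_{n+1}^\top\hat\beta=O(1),\qquad\hat p_e=p_e\{1+o(1)\},\qquad\hat q_e=q_e\{1+o(1)\}. \tag{4}$$

By C1, the label probabilities lie in $[2\tau,1-2\tau]$ for some $\tau>0$. Chebyshev's inequality then gives $\min(n_0,n_1)\ge\tau n$ with probability tending to one. Fix training data $(Y,A_n)$ for which this and (4) hold.

*Step 2 (the new node).* Given these data, the $a_e$, $e\in\mathcal E$, are independent Bernoulli$(p_e)$ variables. By Markov's inequality, the conditional probability that $\Lambda\le1$ is at most

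$$\mathrm E\,\Lambda^{-1/2}=\exp(-X_{n+1}^\top\hat\beta/2)\prod_{e\in\mathcal E}\bigg\{p_e\sqrt{\frac{\hat q_e}{\hat p_e}}+(1-p_e)\sqrt{\frac{1-\hat q_e}{1-\hat p_e}}\bigg\}.$$

By (4), the factor in braces equals

$$\sqrt{p_eq_e}+1-\tfrac12(p_e+q_e)+o(\rho)=1-\tfrac12(\sqrt{p_e}-\sqrt{q_e})^2+o(\rho).$$

Using $1+x\le\exp x$, we obtain

$$\mathrm E\,\Lambda^{-1/2}\le\exp\Big\{O(1)+o(n\rho)-\tfrac12\sum_{e\in\mathcal E}(\sqrt{p_e}-\sqrt{q_e})^2\Big\}. \tag{5}$$

By C3, there is a class $k$ for which $c_{k1}-c_{k0}$ or $c_{1k}-c_{0k}$ equals some $\Delta\ne0$. The depth terms in (2) are the same under both labels of the new node. Hence each of the at least $\tau n$ nodes of class $k$ supplies a pair $e$ with $p_e/q_e=\exp(\Delta)+o(1)$. For these pairs and large $n$,

$$(\sqrt{p_e}-\sqrt{q_e})^2=q_e\big(\sqrt{p_e/q_e}-1\big)^2\ge\kappa\rho,$$

with a constant $\kappa>0$. Since $n\rho=n^{1-\gamma}\to\infty$, the bound (5) is eventually at most $\exp(-\kappa\tau n^{1-\gamma}/4)$, which tends to zero. The training data excluded in Step 1 have probability $o(1)$, so the case $l=1$ follows. For $l=0$, use $\Lambda^{1/2}$ and exchange $p_e$ and $q_e$. ∎

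The remaining arguments concern only the supplementary statements.

**Details for Remark 1.** Given the labels, the true link probabilities are those in (2) multiplied by $1+O(\delta_n)$. This changes each factor in Step 2 by $o(\rho)$, which is harmless.

In Lemma 1, the law of the responses enters only through $\mathrm E\|S\|^2$. Let $v_e$ be the variances under (2), and normalize $J=\sum_ev_ez_ez_e^\top=I$ as before. The covariance of $S$ remains bounded. For every unit vector $u$, the Cauchy–Schwarz inequality gives

$$|u^\top\mathrm ES|\le C\delta_n\sum_ev_e|z_e^\top u|\le C\delta_n\Big(\sum_ev_e\Big)^{1/2}.$$

Thus $\mathrm E\|S\|^2=O(1+\delta_n^2n^{2-\gamma})$, and (4) follows by letting $\varepsilon\to0$ slowly enough. Finally, adding one point to class $k$ changes the empirical mass of any half-space, and hence any Tukey depth, by at most $1/(n_k+1)$. ∎

**Proof of Proposition 1.** For (1), C1 gives $J\succeq cX^\top X$ with $c>0$, so $V(X_i)=O\{1/\lambda_{\min}(X^\top X)\}$.

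For (2), assume $\min(n_0,n_1)\ge\max(6,\tau n)$, which has probability tending to one. Given $u\in\mathbb R^8$, there are $w\in\mathbb R^4$ and $s,t\in\mathbb R^2$ such that, for a pair $(i,j)$ with labels $(k,l)$,

$$u^\top z=w_{kl}+s^\top(U_i-\bar U_k)+t^\top(U_j-\bar U_l).$$

Sum the squares over all $i,j\le n$ with their observed labels. The cross terms vanish, leaving

$$\sum_{k,l}n_kn_lw_{kl}^2+n(s^\top Ws+t^\top Wt).$$

The terms with $i=j$ contribute at most $3(\sum_kn_kw_{kk}^2+s^\top Ws+t^\top Wt)$, which is at most half of this total. Since every link has variance of order $\rho$,

$$u^\top Ju\ge c\rho\big\{n^2\|w\|^2+n\lambda_{\min}(W)(\|s\|^2+\|t\|^2)\big\}$$

for some $c>0$. Boundedness of the depth gives $(u^\top z)^2\le C(\|w\|^2+\|s\|^2+\|t\|^2)$ for every regressor, including those of the new node. Hence $V(z)=O\{n^{\gamma-2}+n^{\gamma-1}/\lambda_{\min}(W)\}$ uniformly, and C4 follows. ∎
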